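# FedAvg under a General Variance Condition: A Short Proof by Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Li, and Pu proved that Federated Averaging (FedAvg) converges for smooth nonconvex objectives under the ABC variance condition, with no assumption on gradient dissimilarity. Their proof solves coupled inequalities for the local function values and the local drift, and then an expanding recursion for the server. We give a short, self-contained proof that needs neither step. Each agent runs stochastic gradient descent on its own objective, so its function values can be bounded without reference to the drift. The server's expected objective decreases for as long as the desired gradient bound fails. These two observations yield the complexity theorem with constants that are no larger, and extend it to stepsizes that do not depend on the number of rounds. We also give direct proofs of the accompanying results on almost sure convergence and on SCAFFOLD.

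## I. Introduction

Suppose that the agents $[n]:=\{1,\dots,n\}$ and a server cooperate to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where agent $i$ can query stochastic gradients of $f_i$. In each round of FedAvg [3], every agent takes $Q$ stochastic gradient steps from the server's iterate, and the server averages the endpoints.

Classical analyses assume uniform bounds on the noise and on the local gradients or their dissimilarity. Huang, Li, and Pu [1] showed that much less is needed. It suffices that each $f_i$ is smooth with finite infimum $f_i^*$, and that the variance of its stochastic gradient is at most $C(f_i(x)-f_i^*)+D$. Their main result is the complexity bound [1, Theorem 1].

The difficulty, as identified in [1, Remark 6], is a circular dependence. The drift of an agent from the server depends on the noise, the noise depends on the local function values, and these values are estimated through the drift. We show that the last link is unnecessary.

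### A. Main Contribution

We prove [1, Theorem 1] under the same assumptions and on its entire stepsize range. The proof rests on two observations.

First, the local steps are ordinary stochastic gradient descent (SGD) on $f_i$. The expectation of $f_i$ can therefore rise only through the noise, by an amount of second order in the stepsize. This bounds all local gradients and variances in a round *before* the drift is considered. The drift bound is then one line.

Second, the error made in a round is an increasing function of the server's expected objective. While the expected squared gradient norm exceeds the initial value of this error, the objective decreases, so the error stays below its initial value. Thus no growth of the objective has to be controlled.

The argument also gives more: the restrictions of the stepsize in terms of the number of rounds $T$ can be dropped. As complements, we recover and strengthen [1, Theorems 2 and 3]. The proof of the main theorem does not use them and occupies Appendices I-A to I-C.

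### B. Related Works

The ABC condition is due to Khaled and Richtárik [5], and our local estimate starts from their one-step inequality for SGD. They solve the resulting recursion with exponential weights. That method was isolated in [6, Lemma 6], which is invoked in [1].

The closest later work is by Wang, Huang, Johansson, and Pu [2], who extend [1] to partial participation. They reuse Lemmas 1 and 5 of [1], state the same drift bound, and reach a recursion of the same form. Like [1], we treat full participation only. Table I compares the proofs.

**Table I.** Steps in the proof of the FedAvg complexity bound.

| Step | Proof in [1] | This paper |
|---|---|---|
| Server descent | Lemma 4 | Lemma 1 |
| Gradient dissimilarity | Lemma 1 | Not needed |
| Local function values | Bounded through the drift (Lemma 5) | Bounded directly (Lemma 2) |
| Drift | Coupled system, with feedback into the descent term (Lemmas 6, 7) | One explicit estimate (Lemma 2) |
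| Passing to $T$ rounds | Exponential weights (Lemma 8, cited from [6]) | Monotonicity |

Several tools that we use are well known. Once local gradients are bounded, the drift estimate is that of early analyses of local SGD [7], [8]. Bounding local gradients by function values to avoid a dissimilarity assumption appears in [9]. Induction that confines a method to a sublevel set is familiar, for example, from the study of generalized smoothness [10]. The time windows in our asymptotic proof are a standard device in stochastic approximation; see [11].

## II. Relaxed Conditions and Data Heterogeneity

We adopt the two assumptions of [1]. Let $x_{i,t}^\ell$ be the iterate of agent $i$ at local step $\ell$ of round $t$, and let $g_{i,t}^\ell$ be the stochastic gradient queried there. Let $\mathcal F_t^\ell$ be the history before this step, with $\mathcal F_t^Q=\mathcal F_{t+1}^0$. The noise is

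$$\varepsilon_{i,t}^\ell:=g_{i,t}^\ell-\nabla f_i(x_{i,t}^\ell).$$

**Assumption 1.** There are $C,D\ge0$ such that, almost surely,

$$\mathbb E[\varepsilon_{i,t}^\ell\mid\mathcal F_t^\ell]=0,\qquad \mathbb E\big[\|\varepsilon_{i,t}^\ell\|^2\mid\mathcal F_t^\ell\big]\le C\big(f_i(x_{i,t}^\ell)-f_i^*\big)+D.\tag{2}$$

Given the past, the stochastic gradients of different agents are independent.

**Assumption 2.** Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$, and $f_i^*:=\inf_x f_i(x)>-\infty$.

Smoothness gives

$$f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\tfrac L2\|y-x\|^2,\tag{3}$$

and likewise for $f$. The choice $y=x-\nabla f_i(x)/L$ shows that

$$\|\nabla f_i(x)\|^2\le 2L\big(f_i(x)-f_i^*\big).\tag{4}$$

Let $f^*:=\inf_x f(x)$. Following [1], [12], we measure data heterogeneity by

$$\sigma_f^*:=f^*-\frac1n\sum_{i=1}^n f_i^*\ge0.$$

For the server iterates $x_t$, write

$$s_t:=\mathbb E f(x_t)-f^*\ge0,\qquad q_t:=\mathbb E\|\nabla f(x_t)\|^2,\qquad \Delta:=s_0.$$

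Initial values are deterministic, stepsizes are deterministic and positive, and $1/0:=\infty$.

**Remark 1.** By (2), (3), and induction, all iterates and stochastic gradients are square integrable. Distinct noise vectors are orthogonal in mean square. This follows from the tower property for different steps, and from independence for different agents at the same step. Independence is used nowhere else.

## III. Convergence Analysis for FedAvg

Round $t$ of FedAvg, with stepsize $\alpha_t$, is

$$x_{i,t}^0=x_t,\qquad x_{i,t}^{\ell+1}=x_{i,t}^\ell-\alpha_tg_{i,t}^\ell\quad(0\le\ell<Q),\qquad x_{t+1}=\frac1n\sum_{i=1}^nx_{i,t}^Q.\tag{5}$$

### A. Convergence Results: FedAvg

Our basic stepsize condition is

$$\alpha\le\min\Big\{\frac1C,\frac1{2QL}\Big\}.\tag{6}$$

The error is described by the coefficients

$$A(\alpha):=\frac{4\alpha LC}{n}+2\alpha^2QL^2(2QL+C),\qquad B(\alpha):=\frac{2\alpha L}{n}+4\alpha^2QL^2.$$

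**Theorem 1.** Under Assumptions 1 and 2, run FedAvg for $T\ge1$ rounds with $\alpha_t=\alpha$.

(i) If (6) holds, then

$$\min_{0\le t<T}q_t\le\frac{2\Delta}{\alpha QT}+A(\alpha)(\Delta+\sigma_f^*)+B(\alpha)D.\tag{7}$$

(ii) In particular, if

$$\alpha\le\min\left\{\sqrt{\frac{n}{Q(C^2+L^2)T}},\ \Big(\frac1{14Q^3L^2(2C+3L)T}\Big)^{1/3},\ \frac1C\right\},\tag{8}$$

then

$$\min_{0\le t<T}q_t\le\frac{5\Delta}{\alpha QT}+\frac{2\alpha L}{n}(D+2C\sigma_f^*)+4\alpha^2QL^2D+2\alpha^2L^2Q^2(3L+2C)\sigma_f^*.\tag{9}$$

(iii) Let $\Lambda:=(14L^2(2C+3L))^{1/3}$ and choose

$$\frac1\alpha=\sqrt{\frac{Q(L^2+C^2)T}{n}}+\Lambda QT^{1/3}+C+2\sqrt{2QCL}.$$

Then

$$\begin{aligned}\min_{0\le t<T}q_t\le{}&\frac{2(D+2C\sigma_f^*)}{\sqrt{nQT}}+\frac{4nD}{T}+\frac{\Lambda\sigma_f^*}{7T^{2/3}}\\&+5\Delta\left(\sqrt{\frac{L^2+C^2}{nQT}}+\frac{\Lambda}{T^{2/3}}+\frac{C+2\sqrt{2QCL}}{QT}\right).\end{aligned}\tag{10}$$

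*Proof.* See Appendix I-C.

**Remark 2.** Parts (ii) and (iii) contain [1, Theorem 1]. That theorem states (9) with $12$ in place of $5$ in the first term and $8$ in place of $2$ in the last, under the additional condition $\alpha\le1/(2\sqrt{2QCL})$. Its tuned stepsize is the one in (iii). Its rate is the first line of (10), where $\Lambda=\mathcal O(1+C)$ for fixed $L$. The terms containing $\Delta$ are suppressed in the $\mathcal O$-notation of [1].

For diminishing stepsizes, the same one-round estimate gives convergence along the whole sequence.

**Theorem 2.** Under Assumptions 1 and 2, suppose that every $\alpha_t$ satisfies (6), that $\sum_t\alpha_t=\infty$, and that $\sum_t\alpha_t^2<\infty$. Then $\nabla f(x_t)\to0$ almost surely and in mean square.

*Proof.* See Appendix I-D.

This implies [1, Theorem 2], which obtains convergence almost surely and in mean, on a smaller stepsize range, from the general theorem of Li and Milzarek [13].

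### B. Descent Lemma

In the following averages, the sums run over $i\in[n]$ and $0\le\ell<Q$:

$$G_t:=\frac1{nQ}\sum_{i,\ell}\nabla f_i(x_{i,t}^\ell),\qquad N_t:=\frac1{nQ}\sum_{i,\ell}\varepsilon_{i,t}^\ell,$$

$$R_t:=\frac1{nQ}\sum_{i,\ell}\mathbb E\|x_{i,t}^\ell-x_t\|^2,\qquad V_t:=\frac1{nQ}\sum_{i,\ell}\mathbb E\|\varepsilon_{i,t}^\ell\|^2.$$

Thus $R_t$ is the drift and $V_t$ is the average variance. Jensen's inequality and orthogonality give

$$\mathbb E\|G_t-\nabla f(x_t)\|^2\le L^2R_t,\qquad\mathbb E\|N_t\|^2=\frac{V_t}{nQ}.\tag{11}$$

The next lemma is the usual descent estimate for an inexact gradient step. It applies to FedAvg with $\eta=\alpha_tQ$.

**Lemma 1.** Under Assumptions 1 and 2, if $x_{t+1}=x_t-\eta(G_t+N_t)$ with $\eta>0$, then

$$\frac2\eta(s_{t+1}-s_t)\le-q_t+L^2R_t+\frac{2\eta L}{nQ}V_t-(1-2\eta L)\,\mathbb E\|G_t\|^2.\tag{12}$$

*Proof.* See Appendix I-A.

**Remark 3.** The vectors $G_t$ and $N_t$ need not be orthogonal, because later local iterates depend on earlier noise. The proof of [1, Lemma 4] does not display this cross term. We allow for it by a factor of two in the noise term, which also appears in [2, Lemma 4].

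### C. Supporting Lemma

The following lemma replaces the coupled estimates of [1].

**Lemma 2.** Under Assumptions 1 and 2, suppose that $\alpha=\alpha_t$ satisfies (6). Put $U:=2(s_t+\sigma_f^*)+\alpha^2QLD$. Then FedAvg satisfies

$$V_t\le CU+D,\qquad R_t\le\alpha^2Q(2QLU+CU+D),\tag{13}$$

and consequently

$$s_{t+1}\le s_t-\frac{\alpha Q}{2}\Big[q_t-A(\alpha)(s_t+\sigma_f^*)-B(\alpha)D\Big].\tag{14}$$

*Proof.* See Appendix I-B.

## IV. Convergence Analysis for SCAFFOLD

SCAFFOLD [4] uses an agent stepsize $\eta_a$, a server stepsize $\eta_s$, and control variates $c_{i,t}$ with mean $c_t:=\frac1n\sum_ic_{i,t}$. Starting from $x_{i,t}^0=x_t$, round $t$ is

$$\begin{aligned}x_{i,t}^{\ell+1}&=x_{i,t}^\ell-\eta_a(g_{i,t}^\ell-c_{i,t}+c_t),\\ c_{i,t+1}&=c_{i,t}-c_t+\frac{x_t-x_{i,t}^Q}{\eta_aQ},\qquad x_{t+1}=x_t+\frac{\eta_s}{n}\sum_{i=1}^n(x_{i,t}^Q-x_t).\end{aligned}\tag{15}$$

The local steps are no longer SGD on $f_i$, so here we estimate local function values through the drift, as in [1]. The monotonicity argument still applies, and no Lyapunov function is needed.

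### A. Convergence Results: SCAFFOLD

Set $\tau:=\eta_aQ$ and $\eta:=\eta_s\tau$, and define

$$\Delta_c:=\frac1n\sum_{i=1}^n\big(\|c_{i,0}-c_0\|^2+\|\nabla f_i(x_0)\|^2\big),$$

$$\Delta':=\Delta+4\eta\tau^2L^2\Delta_c,\qquad\kappa:=\frac{2\eta L}{nQ}+\frac{56\tau^2L^2}{Q}.$$

**Theorem 3.** Under Assumptions 1 and 2, suppose that

$$\eta\le\min\Big\{\frac{\eta_s}{\sqrt{84L(L+C)}},\frac1{12(L+C)}\Big\}.\tag{16}$$

Then, for every $T\ge1$, SCAFFOLD satisfies

$$\min_{0\le t<T}q_t\le\frac{2\Delta'}{\eta T}+\kappa\big(2C(\Delta'+\sigma_f^*)+D\big).\tag{17}$$

If also $\eta^2\le\frac{2nQ}{(L^2+C^2)T}$ and $\eta^3\le\frac{\eta_s^2Q}{560LC(L+C)T}$, then

$$\min_{0\le t<T}q_t\le\frac{7\Delta}{\eta T}+\frac{28\eta^2L^2\Delta_c}{\eta_s^2T}+\Big(\frac{2\eta L}{nQ}+\frac{56\eta^2L^2}{\eta_s^2Q}\Big)(2C\sigma_f^*+D).\tag{18}$$

*Proof.* See Appendix II.

**Remark 4.** The hypotheses of (18) are those of [1, Theorem 3], and each term is at most its counterpart there. Moreover, let $\eta$ be the smaller of $\sqrt{nQ/T}/L$ and the right side of (16). Then (17) gives the rate

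$$\mathcal O\Big(\frac1{\sqrt{nQT}}+\frac{1+n/\eta_s^2}{T}\Big),$$

with a constant depending only on $L,C,D,\sigma_f^*,\Delta,\Delta_c$. The $T^{-2/3}$ term of [1] is absent.

## V. Conclusions

Under the ABC condition, function values control both the gradients and the noise. For FedAvg, descent controls these values, first at each agent and then at the server. This proves the complexity theorem of [1] without coupled inequalities or exponential weights, and removes the need to restrict the stepsize in terms of $T$.

## Appendix I. Proofs for FedAvg

### A. Proof of Lemma 1

Apply (3) to $f$. Since $\mathbb E[N_t\mid\mathcal F_t^0]=0$ and $\|G_t+N_t\|^2\le2\|G_t\|^2+2\|N_t\|^2$,

$$\frac2\eta(s_{t+1}-s_t)\le-2\,\mathbb E\langle\nabla f(x_t),G_t\rangle+2\eta L\big(\mathbb E\|G_t\|^2+\mathbb E\|N_t\|^2\big).$$

Now use $-2\langle a,b\rangle=\|a-b\|^2-\|a\|^2-\|b\|^2$ and (11). ∎

### B. Proof of Lemma 2

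Let $u_\ell:=\frac1n\sum_i\mathbb E[f_i(x_{i,t}^\ell)-f_i^*]$, so that $u_0=s_t+\sigma_f^*\le U$. Applied to one local step, (3) gives

$$\mathbb Ef_i(x_{i,t}^{\ell+1})\le\mathbb Ef_i(x_{i,t}^\ell)-\alpha\Big(1-\frac{\alpha L}2\Big)\mathbb E\|\nabla f_i(x_{i,t}^\ell)\|^2+\frac{\alpha^2L}{2}\mathbb E\|\varepsilon_{i,t}^\ell\|^2.$$

The gradient term is nonpositive, so (2) yields $u_{\ell+1}\le u_\ell+\frac{\alpha^2L}2(Cu_\ell+D)$. If $u_0,\dots,u_{\ell-1}\le U$ and $\ell\le Q$, then

$$u_\ell\le u_0+\frac{\alpha^2QL}{2}(CU+D)=\frac U2\big(1+\alpha C\cdot\alpha QL\big)\le U.$$

Hence $u_\ell\le U$ throughout the round, and $V_t\le CU+D$.

Next, $x_{i,t}^\ell-x_t=-\alpha\sum_{j<\ell}\nabla f_i(x_{i,t}^j)-\alpha\sum_{j<\ell}\varepsilon_{i,t}^j$. Use Cauchy–Schwarz and (4) on the first sum, and orthogonality and (2) on the second:

$$\frac1n\sum_i\mathbb E\|x_{i,t}^\ell-x_t\|^2\le2\alpha^2\ell\,(2QLU+CU+D).$$

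The mean of $2\ell$ over $0\le\ell<Q$ is less than $Q$, which proves (13).

Finally, (6) gives $A(\alpha)\le4L+L+L=6L$. Therefore

$$L^2R_t+\frac{2\alpha L}{n}V_t\le\frac{A(\alpha)}2U+\Big(\frac{2\alpha L}n+\alpha^2QL^2\Big)D\le A(\alpha)(s_t+\sigma_f^*)+B(\alpha)D.$$

Lemma 1 with $\eta=\alpha Q\le1/(2L)$ now gives (14). ∎

### C. Proof of Theorem 1

(i) Let

$$\delta:=\min_{0\le t<T}q_t-A(\alpha)(\Delta+\sigma_f^*)-B(\alpha)D.$$

We may assume $\delta>0$. Whenever $t<T$ and $s_t\le\Delta$, inequality (14) gives $s_{t+1}\le s_t-\alpha Q\delta/2\le\Delta$. Since $s_0=\Delta$, this holds for every $t<T$. Thus $0\le s_T\le\Delta-\alpha QT\delta/2$, which is (7).

(ii) Condition (8) gives $(\alpha QL)^3\le1/42$, so (6) holds. It also gives

$$\alpha QT\,A(\alpha)\le\frac{4LC}{C^2+L^2}+2\alpha^3Q^3L^2(2C+3L)T\le2+\frac17.$$

Hence $A(\alpha)\Delta\le3\Delta/(\alpha QT)$. Substitute this into (7), and use $2QL+C\le Q(3L+2C)$ in the coefficient of $\sigma_f^*$.

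(iii) This stepsize satisfies (8). In (9), substitute the value of $1/\alpha$ in the first term. Use $\alpha L\le\sqrt{n/(QT)}$ in the next two terms and $\alpha Q\le1/(\Lambda T^{1/3})$ in the last. ∎

### D. Proof of Theorem 2

Write $\eta_t:=\alpha_tQ\le1/(2L)$, and let $K$ denote constants independent of $t$. Since $A(\alpha_t),B(\alpha_t)\le K\eta_t$, inequality (14) gives

$$1+s_{t+1}+\tfrac12\eta_tq_t\le(1+K\eta_t^2)(1+s_t).$$

As $\sum_t\eta_t^2<\infty$, the sequence $s_t$ is bounded. Summing the inequality then gives $\sum_t\eta_tq_t<\infty$. By (13), we also have $V_t\le K$ and $R_t\le K\eta_t^2$.

Write the update as

$$x_{t+1}=x_t-\eta_t\nabla f(x_t)-e_t,\qquad e_t:=\eta_t\big(G_t-\nabla f(x_t)\big)+\eta_tN_t.$$

By (11), the first summands have summable root mean square norms, and the second are martingale differences with summable variances. Absolute convergence and the convergence theorem for martingales bounded in mean square show that $\sum_te_t$ converges almost surely and in mean square. Consequently, both

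$$r_t:=\sum_{k\ge t}e_k\qquad\text{and}\qquad S_t:=\Big(\sum_{k\ge t}\eta_k\|\nabla f(x_k)\|^2\Big)^{1/2}$$

tend to zero in both senses.

Given $t$, let $J$ be the shortest interval of integers starting at $t$ with $w:=\sum_{k\in J}\eta_k\ge1/(2L)$. It exists because $\sum_k\eta_k=\infty$, and $w\le1/L$. By Cauchy–Schwarz,

$$P:=\sum_{k\in J}\eta_k\|\nabla f(x_k)\|\le S_t/\sqrt L.$$

For $k\in J$,

$$\|\nabla f(x_t)\|\le\|\nabla f(x_k)\|+L\|x_k-x_t\|\le\|\nabla f(x_k)\|+L\big(P+\|r_t\|+\|r_k\|\big).$$

Averaging with the deterministic weights $\eta_k/w$ gives

$$\|\nabla f(x_t)\|\le3\sqrt L\,S_t+L\|r_t\|+L\sum_{k\in J}\frac{\eta_k}{w}\|r_k\|.$$

The last sum is a convex combination of terms with $k\ge t$. Hence the right side tends to zero almost surely and, by Minkowski's inequality, in mean square. ∎

## Appendix II. Proof for SCAFFOLD

We prove Theorem 3. The updates (15) imply

$$c_{i,t+1}=\frac1Q\sum_{\ell<Q}g_{i,t}^\ell,\qquad c_{t+1}=G_t+N_t,\qquad x_{t+1}=x_t-\eta c_{t+1}.$$

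In particular, Lemma 1 applies. Put $\Gamma_t:=\mathbb E\|G_t\|^2$, $Z_t:=L^2R_t+V_t/Q$, and

$$d_{i,t}^\ell:=\frac1Q\sum_{j<\ell}\big(g_{i,t}^j-\nabla f_i(x_t)\big),\qquad0\le\ell\le Q.$$

Separating gradients from noise gives

$$\frac1n\sum_i\mathbb E\|d_{i,t}^\ell\|^2\le2Z_t,\qquad\mathbb E\|c_{t+1}\|^2\le2\Gamma_t+2Z_t.\tag{19}$$

*Step 1: the drift.* We have

$$x_{i,t}^\ell-x_t=-\tau\Big[d_{i,t}^\ell+\frac\ell Q\big(\nabla f_i(x_t)-c_{i,t}+c_t\big)\Big].$$

For $t=0$, this gives $R_0\le3\tau^2(2Z_0+\Delta_c)$. For $t\ge1$, use $c_{i,t}=\nabla f_i(x_{t-1})+d_{i,t-1}^Q$ and $\|\nabla f_i(x_t)-\nabla f_i(x_{t-1})\|\le\eta L\|c_t\|\le\|c_t\|/12$ to obtain

$$\|x_{i,t}^\ell-x_t\|\le\tau\Big(\|d_{i,t}^\ell\|+\|d_{i,t-1}^Q\|+\tfrac{13}{12}\|c_t\|\Big).$$

Since $2+(13/12)^2\le7/2$, Cauchy–Schwarz and (19) give $R_t\le7\tau^2(Z_t+2Z_{t-1}+\Gamma_{t-1})$. Thus, for every $k\ge1$,

$$\sum_{t<k}R_t\le\tau^2\Big(21\sum_{t<k}Z_t+7\sum_{t<k}\Gamma_t+3\Delta_c\Big).\tag{20}$$

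*Step 2: descent.* Suppose that $s_t\le\Delta'$ for all $t<k$, and put $W:=2C(\Delta'+\sigma_f^*)+D$. By (3), (4), and $\langle a,b\rangle\le\|a\|^2/(2L)+L\|b\|^2/2$,

$$f_i(y)-f_i^*\le2\big(f_i(x)-f_i^*\big)+L\|y-x\|^2.$$

For $t<k$, it follows that $V_t\le W+CLR_t$ and $Z_t\le L(L+C)R_t+W/Q$. By (16), $21\tau^2L(L+C)\le1/4$, so (20) yields

$$\sum_{t<k}R_t\le\tau^2\Big(\frac{28kW}{Q}+10\sum_{t<k}\Gamma_t+4\Delta_c\Big).\tag{21}$$

Summing (12) and using $\eta(L+C)\le1/12$ gives

$$\frac2\eta(s_k-\Delta)\le-\sum_{t<k}q_t+2L^2\sum_{t<k}R_t+\frac{2\eta LkW}{nQ}-\frac56\sum_{t<k}\Gamma_t.$$

Insert (21). The terms $\Gamma_t$ can be discarded because $20\tau^2L^2\le20/84<5/6$. This leaves

$$s_k\le\Delta'-\frac\eta2\sum_{t<k}(q_t-\kappa W).\tag{22}$$

*Step 3: conclusion.* Let $\delta:=\min_{0\le t<T}q_t-\kappa W$; we may assume $\delta>0$. Starting from $s_0\le\Delta'$, induction with (22) gives $s_k\le\Delta'-\eta k\delta/2$ for all $k\le T$. Since $s_T\ge0$, this proves (17).

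Under the two additional stepsize conditions,

$$2C\kappa\eta T=\frac{4\eta^2LCT}{nQ}+\frac{112\eta^3L^2CT}{\eta_s^2Q}\le4+\frac15.$$

The right side of (17) is therefore at most $7\Delta'/(\eta T)+\kappa(2C\sigma_f^*+D)$, which is (18). ∎
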